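\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\boQ}{\mathbf{Q}}
\newcommand{\boM}{\mathbf{M}}
\DeclareMathOperator{\law}{law}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of universal approximation for quantile neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Warin's theorem that a continuous function of a distribution on a segment can be uniformly approximated by a neural network applied to finitely many quantiles. Besides the classical approximation theorem in finite dimension, it uses only a diagonal extraction, monotonicity and bounded convergence. It requires no error estimate, and nothing about the Wasserstein distance beyond its definition. It applies to all distributions on the segment, with or without a density.
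\end{abstract}

\section{Introduction}

In mean field games and mean field control, the unknown is a function of a probability distribution. To learn such a function, one summarizes the distribution by finitely many features and passes them to a neural network. Pham and Warin \cite{PW} use either a histogram of the density or expectations of learned test functions. Warin \cite{W} uses quantiles or moments. The main theorem of that article, \cite[Theorem 3.1]{W}, states that quantile networks are universal on the distributions with a $C^1$ density on a segment. Its proof rebuilds a step density from the quantiles, estimates the error by Kantorovich--Rubinstein duality with separate bounds for cells of low and high density, and refers to \cite{PW} for the last two steps.

A shorter proof can be assembled from known results. One replaces the step density by equal masses placed at the quantiles, as is usual in quantization \cite{XB,BJ} and in distributional reinforcement learning \cite{DRBM,Retal}. Encoding and decoding of measures also underlie the universality results of \cite{GF,T}, and \cite{T} uses quantile functions and equal masses for this purpose. The reduction to finite dimension then takes three steps:
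\begin{itemize}
\item[(a)] bound the Wasserstein error of the discretization, uniformly over all distributions;
\item[(b)] show that the distributions on a segment form a compact set for the Wasserstein distance;
\item[(c)] deduce that the target function is uniformly continuous, and apply this to (a).
\end{itemize}
This is the simplest route we know from the existing literature.

Our observation is that (a) and (c) can be dropped. The usual proof of (b), by Helly's selection argument, squeezes the value of a monotone function between its values at two rational points. The same squeeze holds when the point of evaluation is rounded to a finer and finer grid, and this already proves the theorem. As a result:
\begin{itemize}
\item The proof takes two paragraphs, with the selection argument written out. It does not quote any quantization bound, duality formula or compactness theorem for measures.
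\item The conclusion holds for every distribution on the segment and for every sufficiently large number of quantiles.
\item The approximation is uniform in the distribution, a point on which the argument in \cite{W} has a gap (Remark \ref{rem:gap}).
\end{itemize}
The tools themselves are classical: inverse transform sampling, Lions' device of viewing a function of a law as a function of a random variable \cite{CD}, and Helly's argument \cite[Section 25]{B}.

Section \ref{sec:learning} recalls the approximation theorem in finite dimension. Section \ref{sec:quantile} contains the proof. For completeness, Section \ref{sec:moment} gives the standard argument for the companion theorem on moments.

\vspace{2mm}
\noindent{\bf Notations.} We write $\Pc_2(\R^d)$ for the probability measures on $\R^d$ with finite second moment, and $\Pc(\Kc)$ for those supported in a compact set $\Kc$. Both carry the distance $\Wc_2$ defined by
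\[
\Wc_2(\mu,\nu)^2=\inf\big\{\E|X-Y|^2 : X\sim\mu,\ Y\sim\nu\big\}.
\]
For a function $V$ of distributions, we set $V[X]:=V(\law X)$. Throughout, $U$ is a uniform random variable with values in $(0,1)$, and $\lceil x\rceil$ is the least integer greater than or equal to $x$.

\section{Learning functions of distributions}
\label{sec:learning}

We approximate $V(\mu)$ by $\Phi(R(\mu))$, where $R(\mu)\in\R^n$ is a vector of features and $\Phi$ is a neural network. Fix a continuous activation function $\sigma:\R\to\R$ that is not a polynomial, such as ReLU or $\tanh$. One hidden layer will suffice, so a neural network from $\R^n$ to $\R^p$ means a map
\[
\Phi(y)=\sum_{i=1}^N c_i\,\sigma(w_i\cdot y+\beta_i),\qquad c_i\in\R^p,\quad w_i\in\R^n,\quad \beta_i\in\R.
\]
As in \cite{PW,W}, we take the classical universal approximation theorem as known.

\begin{Theorem}[Leshno, Lin, Pinkus and Schocken \cite{LLPS}]
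\label{th:classical}
Every continuous function from a compact set $\Yc\subset\R^n$ to $\R^p$ is a uniform limit on $\Yc$ of neural networks.
\end{Theorem}

No other property of networks is used. The results below therefore hold for any architecture, deep or shallow, that has this one.

\section{The networks}

\subsection{The quantile network}
\label{sec:quantile}

Let $\Kc=[a,b]$. If $\mu\in\Pc(\Kc)$ has cumulative distribution function $F_\mu$, its quantile function is
\[
Q_\mu(u)=\inf\{x\in\Kc : u\le F_\mu(x)\},\qquad 0<u<1.
\]
It is nondecreasing and takes values in $\Kc$. Since $Q_\mu(u)\le x$ is equivalent to $u\le F_\mu(x)$, the variable $Q_\mu(U)$ has law $\mu$. The input of the quantile network is
\[
\boQ_\mu^K=\Big(Q_\mu\big(\tfrac{k}{K+1}\big)\Big)_{k=1,\dots,K}\in[a,b]^K.
\]
The following statement contains \cite[Theorem 3.1]{W}, in which $V$ is continuous on all of $\Pc_2(\R)$ and $\mu$ is required to have a $C^1$ density.

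\begin{Theorem}
\label{th:quantile}
Let $V:\Pc(\Kc)\to\R$ be continuous and let $\varepsilon>0$. For every sufficiently large $K$, there is a neural network $\Phi:\R^K\to\R$ such that
\[
\big|V(\mu)-\Phi(\boQ_\mu^K)\big|\le\varepsilon\qquad\text{for all }\mu\in\Pc(\Kc).
\]
\end{Theorem}

\begin{proof}
For random variables with values in $\Kc$, bounded convergence and the definition of $\Wc_2$ give
\begin{equation}
\label{eq:cont}
X_n\to X\ \text{ a.s.}\quad\Longrightarrow\quad V[X_n]\to V[X].
\end{equation}
In particular $g_K(q_1,\dots,q_K):=V[q_{\lceil KU\rceil}]$ is continuous on $[a,b]^K$, so by Theorem \ref{th:classical} it is within $\varepsilon/2$ of a network $\Phi$ on this cube. Put $U_K=\lceil KU\rceil/(K+1)$, so that $U_K\to U$. Since $V(\mu)=V[Q_\mu(U)]$ and $g_K(\boQ_\mu^K)=V[Q_\mu(U_K)]$, it remains to show that, for large $K$,
\begin{equation}
\label{eq:goal}
\big|V[Q_\mu(U)]-V[Q_\mu(U_K)]\big|\le\varepsilon/2\qquad\text{for all }\mu\in\Pc(\Kc).
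\end{equation}

Suppose that, for infinitely many $K$, some quantile function $f_K=Q_{\mu_K}$ violates \eqref{eq:goal}. By diagonal extraction, pass to a subsequence of these $K$ along which $f_K$ converges at every rational point of $(0,1)$, and let $f=\limsup f_K$ along it. The function $f:(0,1)\to\Kc$ is nondecreasing, so it has at most countably many discontinuities, and almost surely it is continuous at $U$. Fix such an outcome. For rationals $0<r<U<s<1$ and $K$ large, both $U$ and $U_K$ lie in $[r,s]$, so
\[
f_K(U)\ \text{ and }\ f_K(U_K)\quad\text{lie in}\quad[f_K(r),f_K(s)].
\]
The endpoints tend to $f(r)$ and $f(s)$, which can be taken arbitrarily close to $f(U)$. Hence $f_K(U)$ and $f_K(U_K)$ both tend to $f(U)$ almost surely. By \eqref{eq:cont}, $V[f_K(U)]$ and $V[f_K(U_K)]$ both tend to $V[f(U)]$, which contradicts the choice of $f_K$.
\end{proof}

The proof is complete, and does not depend on the three remarks that follow.

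\begin{Remark}[Uniformity]
\label{rem:gap}
The argument in \cite{W} bounds the $L^1$ distance between the density of $\mu$ and the step density built on its quantiles. The bound involves the derivative of the density, so the resulting $K$ depends on $\mu$. In fact this $L^1$ distance does not tend to zero uniformly. On $[0,1]$, the $C^1$ density $1-\cos(2\pi(K+1)x)$ has quantile $k/(K+1)$ at level $k/(K+1)$. Its step density, normalized to mass one, is the constant $1$, and the distance is $2/\pi$ for every $K$.
\end{Remark}

\begin{Remark}[Rates]
Our proof gives no explicit value of $K$. If a modulus of continuity of $V$ is known, the standard estimate in step (a) supplies one (see \cite{XB,Retal} for bounds of this type). Set $Q_\mu(0)=a$ and $Q_\mu(1)=b$. As $U$ and $U_K$ lie in the same interval $(\frac{k-1}{K},\frac kK]$,
\[
\E|Q_\mu(U)-Q_\mu(U_K)|^2\le\frac1K\sum_{k=1}^K\Big(Q_\mu\big(\tfrac kK\big)-Q_\mu\big(\tfrac{k-1}K\big)\Big)^2\le\frac{(b-a)^2}{K}.
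\]
Thus $K\ge 4L^2(b-a)^2/\varepsilon^2$ is enough when $V$ is $L$-Lipschitz.
\end{Remark}

\begin{Remark}[Unbounded supports]
Let $V$ be continuous on $\Pc_2(\R)$, and define quantiles by an infimum over $\R$. The same proof allows $\Pc(\Kc)$ to be replaced by any family $\Cc\subset\Pc_2(\R)$ such that
\[
\lim_{A\to\infty}\ \sup_{\mu\in\Cc}\int h_A\,\mathrm d\mu=0,\qquad\text{where } h_A(x)=x^2\mathbf 1_{|x|>A}.
\]
Indeed, the second moments are then bounded by some $m$, and $Q_\mu(u)^2\le m/\min(u,1-u)$. So the vectors $\boQ_\mu^K$ stay in a cube for each $K$, the extraction is possible, and $f$ is finite. Moreover $U/2\le U_K\le(1+U)/2$, which gives
\[
\E\,h_A\big(Q_\mu(U_K)\big)\le\E\,h_A\big(Q_\mu(\tfrac U2)\big)+\E\,h_A\big(Q_\mu(\tfrac{1+U}2)\big)=2\int h_A\,\mathrm d\mu .
\]
The sequences $f_K(U)^2$ and $f_K(U_K)^2$ are therefore uniformly integrable, and Vitali's convergence theorem replaces bounded convergence in the last step.
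\end{Remark}

\subsection{The moment network}
\label{sec:moment}

Now let $\Kc$ be a compact rectangle in $\R^d$. The input of the moment network is
\[
\boM_\mu^K=\Big(\int x_1^{k_1}\cdots x_d^{k_d}\,\mu(\mathrm dx)\Big)_{k_1+\dots+k_d\le K}.
\]
The second theorem of \cite{W} is independent of the first. It follows from the standard Stone--Weierstrass argument, used for instance by Pevn\'y and Kova\v{r}\'ik \cite{PK}, and we claim no novelty for this proof.

\begin{Theorem}
Let $V:\Pc(\Kc)\to\R^p$ be continuous and let $\varepsilon>0$. There are an integer $K$ and a neural network $\Psi$ such that $|V(\mu)-\Psi(\boM_\mu^K)|\le\varepsilon$ for all $\mu\in\Pc(\Kc)$.
\end{Theorem}

\begin{proof}
The space $(\Pc(\Kc),\Wc_2)$ is compact, and its topology is that of weak convergence \cite[Chapter 6]{V}. Polynomials in finitely many moments form an algebra of continuous functions on it that contains the constants. This algebra separates measures, because polynomials are dense in $C(\Kc)$. The Stone--Weierstrass theorem, applied to each coordinate of $V$, gives $K$ and a polynomial map $P$ with $|V(\mu)-P(\boM_\mu^K)|\le\varepsilon/2$ for all $\mu$. By Theorem \ref{th:classical}, some network $\Psi$ is within $\varepsilon/2$ of $P$ on the compact set $\{\boM_\mu^K:\mu\in\Pc(\Kc)\}$.
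\end{proof}

\section{Conclusion}

Quantile networks are universal because quantile functions are monotone. From any sequence of distributions on a segment, one can extract a subsequence along which the quantile functions and their discretizations on finer and finer grids have the same limit almost everywhere. This reduces the problem to approximation on a cube, with no regularity assumption on the distributions and no estimate of the discretization error.

\end{document}
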